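# How Far Subgradient Communication Can Beat Centralized Quantile Regression: An Exact Efficiency Bound and a √k-Round Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the surrogate loss approach to distributed quantile regression, a master broadcasts a parameter value and the workers return their subgradients at it. Hu, Li, and Wu suggested that such a method can be more accurate than centralized estimation. This article determines by how much. We consider $k$ machines with $n$ i.i.d. observations each, a sparse model of fixed dimension, bounded continuous covariates with an intercept, and regular heteroscedastic errors. We let $n\to\infty$ for each $k$ and each number $T$ of rounds, and find the exact local asymptotic minimax variance over all adaptive protocols of this kind. One round attains the best variance available from linear instruments, which is the centralized variance when all covariates are active. If that variance is not already semiparametrically efficient, and the errors have a logarithmic moment, the largest further reduction is of exact order $\min\{1,T^2/k\}$. The efficiency bound is then approached if and only if $T/\sqrt k\to\infty$. In contrast, when different workers may be sent different points, a number of rounds independent of $k$ brings the variance within any given tolerance of that bound.

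## 1. Introduction

When a dataset is spread over many machines, one wants to recover the accuracy of a pooled analysis from a few short messages. A standard tool is the communication-efficient surrogate likelihood [1–3]. A master machine broadcasts its current estimate, collects the gradients of the other machines, and uses them to correct its own loss function.

Quantile regression [4] has received much attention in this setting. Volgushev et al. [5] found sharp limits for one-shot averaging. Chen et al. [6, 7] and Tan et al. [8] constructed multiround estimators that match the pooled fit, and Chang et al. [9] recently obtained the pooled rate in sparse models through signed voting. In these works the centralized estimator is the target.

Hu, Li, and Wu [10] applied the surrogate loss to penalized quantile regression, with workers that only evaluate subgradients. They reported that the method can even outperform the centralized one, and attributed this to repeated use of the data. Their theory does not show such a gain. The variance factor in their Theorem 2 can be rearranged as
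$$D=\tau(1-\tau)+(k-1)\operatorname{Var}\{\psi_\tau(\varepsilon)-\psi_\tau(\bar\varepsilon)\},$$
where $\bar\varepsilon$ is the residual at the broadcast point. This is never below the centralized factor $\tau(1-\tau)$.

Their suggestion nevertheless raises a real question. Under heteroscedasticity the centralized estimator is inefficient, since the efficient estimator weights each observation by its conditional density [11]. Workers that return only subgradients never apply those weights. Can the master recover the weighted score by choosing where to ask, and at what cost?

Here we answer this question in fixed dimension, for bounded continuous covariates and regular errors. As in [10], $n\to\infty$ with the number $k$ of machines fixed. We then study how the limit depends on $k$ and on the number $T$ of rounds.

1. We obtain the exact minimax variance $V_{k,T}$ over all adaptive protocols with exact real-valued subgradient replies. It is an optimized version of $D$ (Theorem 1).
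2. If linear instruments are inefficient and the errors have a logarithmic moment, the gain over linear instruments is of exact order $\min\{1,T^2/k\}$. A fixed gain therefore costs order $\sqrt k$ rounds (Theorem 2).
3. This cost is caused by sending every worker the same point. With individual points, the number of rounds need not depend on $k$ (Theorem 3).

The closest earlier result that we know is the efficiency bound of Hu, Wang, Li, and Miao [12] for combining individual data with a prescribed summary statistic. For fixed query points, our variance expression has the same form as theirs. Their theorem assumes an asymptotically linear summary and a regularity condition on its density. It does not cover adaptively chosen summaries, and it does not ask how many summaries are needed.

Our second result rests on an approximation problem for sums of half-space indicators. Ridge functions are known to represent jumps across hyperplanes efficiently [13], and entropy lower bounds are known for function classes under coefficient constraints [14]. We need a lower bound for each individual target, with no constraint on the coefficients, and we prove it directly.

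Section 2 defines the protocols and the benchmarks, and Section 3 gives the algorithm. The theorems are stated in Section 4 and illustrated in Section 5. Section 6 discusses their scope. All proofs are in the Appendix.

## 2. Distributed Quantile Regression with Subgradient Replies

Each of the machines $\mathcal M_1,\dots,\mathcal M_k$, $k\ge2$, holds $n$ independent copies of $Z=(\mathbf x,y)\sim P_0$, and $N=nk$. We assume $\mathbf x=(1,\mathbf z^T)^T\in\mathbb R^p$, with $d=p-1\ge1$, and
$$y=\mathbf x^T\beta_0+\varepsilon,\qquad P_0(\varepsilon\le0\mid\mathbf x)=\tau\in(0,1).\tag{1}$$
Let $S$ be the support of $\beta_0$. The target is $\theta_0=v^T\beta_0$, where $v_S\ne0$. Put $\psi_\tau(u)=\tau-1\{u\le0\}$ and $\psi=\psi_\tau(\varepsilon)$. Write $f(e\mid\mathbf x)$ for the conditional density of $\varepsilon$, and $f=f(0\mid\mathbf x)$. The norm $\|\cdot\|$ is that of $L^2(P_0)$, and $\mathbb P_j$ is the sample average on $\mathcal M_j$.

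In round $t=1,\dots,T$ of a *broadcast protocol*, the master $\mathcal M_1$ announces a point $q_t\in\mathbb R^p$. Each worker $\mathcal M_j$, $j\ge2$, returns
$$\nabla\mathcal L_j(q_t)=-\mathbb P_j\big[\mathbf x\,\psi_\tau(y-\mathbf x^Tq_t)\big].\tag{2}$$
The point $q_t$ and the final estimate $\hat\theta$ may be any measurable functions of the master's data, an independent random seed, and the replies received so far.

This class includes Algorithm 2 of [10] with any penalty, any inner solver, and any tuning rule based on the master's information. The value of $\psi_\tau(0)$ is immaterial. Indeed, for each of the finitely many possible earlier sign patterns, $q_t$ is a function of the covariates, the seed, and the master's data. Ties on a worker therefore have probability zero.

The admissible *instruments* are
$$\mathcal A=\{a=a(\mathbf x)\in L^2(P_0):E[af\mathbf x_S]=v_S\}.$$
An estimator with influence function $a\psi$ has asymptotic variance $\|a\psi\|^2=\tau(1-\tau)\|a\|^2$. Let
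$$\Sigma_0=E\mathbf x\mathbf x^T,\quad \Sigma_1=Ef\mathbf x_S\mathbf x_S^T,\quad\Sigma_2=Ef^2\mathbf x_S\mathbf x_S^T,\quad J=Ef\mathbf x\mathbf x_S^T.$$
Three instruments serve as benchmarks:
$$a_{\rm cen}=\mathbf x_S^T\Sigma_1^{-1}v_S,\qquad a_{\rm lin}=\mathbf x^T\Sigma_0^{-1}J(J^T\Sigma_0^{-1}J)^{-1}v_S,\qquad a_{\rm eff}=f\,\mathbf x_S^T\Sigma_2^{-1}v_S.\tag{3}$$
Their variances satisfy $V_{\rm cen}\ge V_{\rm lin}\ge V_{\rm eff}>0$.

- $V_{\rm cen}$ is the variance of centralized quantile regression on the true support, which is the oracle variance of the adaptive lasso and SCAD estimators [15].
- $V_{\rm lin}$ is the minimum over linear instruments. It uses the inactive covariates as extra moment conditions, in the manner of Cragg [16], and it equals $V_{\rm cen}$ if all covariates are active.
- $V_{\rm eff}$ is the minimum over $\mathcal A$, which is the semiparametric bound [11]. It is smaller than $V_{\rm lin}$ exactly when $a_{\rm eff}$ is not linear.

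For $Q=(q_1,\dots,q_T)$, let $\mathcal G_Q$ be the linear span of the constants and the coordinates of $\mathbf x\psi_\tau(y-\mathbf x^Tq_t)$, $t\le T$. These are the functions whose averages the replies reveal. Define
$$\delta_T(a)=\inf_Q\inf_{G\in\mathcal G_Q}\|a\psi-G\|,\qquad V_{k,T}=\inf_{a\in\mathcal A}\big\{\|a\psi\|^2+(k-1)\delta_T(a)^2\big\}.\tag{4}$$
Taking $q_1=\beta_0$ shows that $V_{\rm eff}\le V_{k,T}\le V_{\rm lin}$.

## 3. Algorithm Analysis

The algorithm applies the surrogate correction of [1–3] to a weighted score. Let $g=a\psi$ and $G_j\in\mathcal G_{Q_j}$ for $j=2,\dots,k$. The statistic $\mathbb P_1g+k^{-1}\sum_{j\ge2}(\mathbb P_j-\mathbb P_1)G_j$ has variance $W/N$, where
$$W=\frac1k\Big\{\operatorname{Var}\Big(kg-\sum_{j\ge2}G_j\Big)+\sum_{j\ge2}\operatorname{Var}G_j\Big\}.\tag{5}$$
By convexity, $W\ge\|g\|^2$. If every $G_j$ equals $G$, then
$$W=\|g\|^2+(k-1)\operatorname{Var}(g-G).\tag{6}$$

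Enumerate all candidates $(b_l,G_{l2},\dots,G_{lk})$, $l\ge1$, where $b_l$ is a polynomial in $\mathbf z$ with rational coefficients and each $G_{lj}$ has $T$ rational query points and rational coefficients. In the *broadcast version* we keep only candidates with $G_{l2}=\dots=G_{lk}$. In the *individual version* we keep them all. Set
$$a_l=b_l+\mathbf x_S^T\Sigma_1^{-1}\big(v_S-E[b_lf\mathbf x_S]\big)\in\mathcal A,\tag{7}$$
and let $W_l$ be (5) for $g=a_l\psi$ and $G_j=G_{lj}$.

**Algorithm 1** (surrogate correction with a selected instrument).

1. On $\mathcal M_1$, set aside two pilot samples of size $\lceil n^{0.9}\rceil$. Let $\mathbb P_1'$ be the average over the remaining observations.
2. Fit quantile regression to the first pilot, and set to zero the coordinates below $n^{-1/4}$ in absolute value. Call the result $\check\beta$ and its support $\hat S$.
3. Obtain $\hat a_l$ from (7) by using $\hat S$ and averages over the second pilot, with $f$ replaced by $\tfrac12n^{0.3}1\{|y-\mathbf x^T\check\beta|\le n^{-0.3}\}$. Use a generalized inverse if necessary. Let $\hat W_l$ be the sample version of (5) on that pilot, with $g=\hat a_l\psi_\tau(y-\mathbf x^T\check\beta)$.
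4. Among the candidates $l\le\log n$ whose functions are bounded by $\log n$, let $\hat l$ minimize $\hat W_l$. Query worker $j$ at the $T$ points of $G_{\hat lj}$.
5. Return
$$\hat\theta=v^T\check\beta+\mathbb P_1'\big[\hat a_{\hat l}\,\psi_\tau(y-\mathbf x^T\check\beta)\big]+\frac1k\sum_{j\ge2}(\mathbb P_j-\mathbb P_1')G_{\hat lj}.$$

The algorithm uses no knowledge of $P_0$ or $S$. Its queries do not depend on earlier replies, so they could be sent together. It serves to prove attainability and is not tuned for practice.

## 4. Asymptotic Properties

We use the following conditions, with constants $K,e_0>0$.

**C1.** The vector $\mathbf z$ takes values in $[0,1]^d$ and has a density between $1/K$ and $K$ there.

**C2.** The density $f(e\mid\mathbf x)$ is bounded by $K$, is $K$-Lipschitz in $e$, and is at least $1/K$ for $|e|\le e_0$.

**C3.** $E\log^4(1+|\varepsilon|)<\infty$.

*Remark 1.* No smoothness in $\mathbf x$ is assumed. Condition C3 allows Cauchy errors.

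Let $\mathcal B_n(R)$ be the set of laws $P$ that satisfy (1) with a coefficient $\beta(P)$ supported in $S$, satisfy C1 and C2 for some constants, and obey $|dP/dP_0-1|\le R/\sqrt N$. The local asymptotic risk of a sequence of protocols is
$$\mathcal R=\lim_{R\to\infty}\liminf_{n\to\infty}\sup_{P\in\mathcal B_n(R)}E_P\min\big\{N(\hat\theta-v^T\beta(P))^2,\,R\big\}.$$

**Theorem 1** (exact bound). *Assume C1 and C2, and fix $k\ge2$ and $T\ge1$.*

*(a) Every sequence of $T$-round broadcast protocols has $\mathcal R\ge V_{k,T}$, even if it may depend on $P_0$.*

*(b) For the broadcast version of Algorithm 1, every $R$, and every sequence $P_n\in\mathcal B_n(R)$,*
$$\sqrt N\big(\hat\theta-v^T\beta(P_n)\big)\xrightarrow{d}\mathcal N(0,V_{k,T}).$$
*In particular, it has $\mathcal R=V_{k,T}$.*

The next theorem evaluates this bound.

**Theorem 2** (the $\sqrt k$ threshold). *Assume C1–C3 and $V_{\rm eff}<V_{\rm lin}$. There are constants $c,C>0$, depending only on $P_0$, $\tau$, and $v$, such that for all $k\ge2$ and $T\ge1$,*
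$$c\min\Big\{1,\frac{T^2}k\Big\}\le V_{\rm lin}-V_{k,T}\le C\min\Big\{1,\frac{T^2}k\Big\},\tag{8}$$
$$V_{k,T}-V_{\rm eff}\ge c\min\Big\{1,\frac k{T^2}\Big\}.\tag{9}$$
*Along any sequence of pairs $(k,T)$, $V_{k,T}\to V_{\rm lin}$ if and only if $T^2/k\to0$, and $V_{k,T}\to V_{\rm eff}$ if and only if $T^2/k\to\infty$.*

In particular, suppose that all covariates are active. Then no broadcast protocol has risk below $V_{\rm cen}-CT^2/k$, while some protocol does beat the centralized estimator by an amount of order $\min\{1,T^2/k\}$.

**Theorem 3** (individual queries). *Assume C1–C3. For every $\epsilon>0$ there is a $T_0$, not depending on $k$, with the following property. For every fixed $k\ge2$ and $T\ge T_0$, the individual version of Algorithm 1 is asymptotically normal in the sense of Theorem 1(b), with variance at most $V_{\rm eff}+\epsilon$.*

In Theorem 3 each worker does the same computation, and sends and receives the same number of values, as in a $T$-round broadcast protocol.

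## 5. A Heteroscedastic Example

The gap between the benchmarks can be large. Consider the following regular analogue of the location-scale design in [10]:
$$y=\beta_1+\beta_2z+(\alpha+z)\xi,\qquad\alpha>0.$$
Here $z$ is uniform on $[0,1]$, and $\xi$ is an independent normal variable with $\tau$th quantile zero. Conditions C1–C3 hold. Let the target be $\beta_1\ne0$, put $L=\log(1/\alpha)$, and measure variances in units of $\tau(1-\tau)/f_\xi(0)^2$. Evaluating (3) as $\alpha\to0$ gives the following asymptotic equivalents.

| | $V_{\rm cen}$ | $V_{\rm lin}$ | $V_{\rm eff}$ |
|---|---|---|---|
| $\beta_2\ne0$ | $1/(3L^2)$ | $1/(3L^2)$ | $\alpha$ |
| $\beta_2=0$ | $1/L^2$ | $1/(4L^2)$ | $\alpha$ |

Fix a small $\alpha$. In the second row, one round reduces the centralized oracle variance by a factor of about four, for every $k$. In the first row, $o(\sqrt k)$ broadcast rounds give no gain as $k\to\infty$, although $V_{\rm cen}/V_{\rm eff}$ is arbitrarily large for small $\alpha$. In both rows the remaining gap closes when $T/\sqrt k\to\infty$.

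## 6. Discussion

The possibility raised in [10] is real, and under C1–C3 its size is now determined. Inactive covariates can give a gain in one round. Any further fixed gain requires order $\sqrt k$ broadcast points, and choosing them adaptively does not lower the minimax variance.

Three restrictions should be kept in mind. First, the lower bound concerns workers that return subgradients of the check loss. A worker that can evaluate a weighted score is not subject to it. Second, $p$ is fixed and $n\to\infty$ before $k$ and $T$ grow, so we make no claim when $k$ is a prescribed power of $n$. Third, C1 excludes discrete designs such as the mutation indicators analyzed in [10]. It would be interesting to know the threshold when workers also return their loss values.

## Appendix

Constants $c,C$ may change from line to line.

We first compactify the set of queries. Identify $q$ with the unit vector proportional to $(q,1)$. Allow every unit vector $(\omega,\omega_0)$ with $\omega_0\ge0$, using the sign $\psi_\tau(\omega_0y-\mathbf x^T\omega)$. The set $\mathcal Q$ of $T$-tuples of such vectors is compact. Each hyperplane $\omega_0y=\mathbf x^T\omega$ is $P_0$-null, so the generators of $\mathcal G_Q$ are $L^2$-continuous in $Q$. Hence (4) is unchanged if $Q$ ranges over $\mathcal Q$.

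Let $\sigma_Q(Z)\in\{\tau,\tau-1\}^T$ be the vector of signs, and let $\Pi_Q$ be the orthogonal projection onto $\mathcal G_Q$. The reply of a block $\mathbf Z=(Z_1,\dots,Z_m)$ is
$$\Phi_Q(\mathbf Z)=\sum_{i\le m}\sigma_Q(Z_i)\otimes\mathbf x_i.$$

The first lemma shows that exact replies carry no hidden information in the limit.

**Lemma A.1.** *Fix $Q\in\mathcal Q$ and a bounded $h$ with mean zero. As $m\to\infty$,*
$$m^{-1}E\operatorname{Var}\Big(\sum_{i\le m}h(Z_i)\,\Big|\,\Phi_Q\Big)\to\|h-\Pi_Qh\|^2.$$

*Proof.* Write $\Phi_m$ for the reply of the first $m$ observations. Since $\sum_i\Pi_Qh(Z_i)$ is a function of $\Phi_m$, we may assume $\Pi_Qh=0$. Put $H_m=m^{-1/2}\sum_{i\le m}h(Z_i)$. We must show that $E[H_m\mid\Phi_m]\to0$ in $L^2$. The fourth moments are bounded, so it suffices to show that $E[\xi_m(\Phi_m)H_m]\to0$ whenever $|\xi_m|\le1$.

Let $\mathcal C$ be the set of sign vectors with positive probability. Let $\Lambda\subset\mathbb Z^T$ be the group generated by their differences, and let $\mathcal V$ be the span of $\{\sigma\otimes u:\sigma\in\mathcal C,\ u\in\mathbb R^d\}$. Separating the intercept coordinates, $\Phi_m$ lies almost surely in one coset of $\Gamma=\Lambda\times\mathcal V$. We claim that
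$$d_{\rm TV}(\Phi_m,\Phi_m+u)\le C(1+|u|)/\sqrt m,\qquad u\in\Gamma.\tag{A.1}$$

To see this, we use Mineka's coupling [17]. Given $\sigma_Q=\sigma$, the vector $\mathbf z$ has a bounded density. A sum of two or three independent copies therefore has a continuous density, which is bounded below on some ball. Let $r=2|\mathcal C|+1$. Consider the event that, among $r$ observations, a given $\sigma\in\mathcal C$ occurs three times and every other element occurs twice. This event shows that the law of $\Phi_r$ dominates a multiple of the uniform law on
$$\Big\{\sigma+2\sum_{\sigma'\in\mathcal C}\sigma'\Big\}\times B(w_\sigma,2\rho),$$
for some $w_\sigma\in\mathcal V$ and $\rho>0$. The balls are taken in $\mathcal V$.

Let $\mathcal U$ consist of $\{0\}\times B(0,\rho)$ and the vectors $(\sigma-\sigma',w_\sigma-w_{\sigma'})$. For $u\in\mathcal U$, the law of $\Phi_r$ dominates $c\,\nu_u*(\delta_0+\delta_u)/2$, where $\nu_u$ is a probability law, $\delta$ denotes a point mass, and $c$ does not depend on $u$. Thus, conditionally on a variable $M\sim{\rm Bin}(\lfloor m/r\rfloor,c)$, the sum $\Phi_m$ contains an independent summand $u\cdot{\rm Bin}(M,1/2)$. It follows that
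$$d_{\rm TV}(\Phi_m,\Phi_m+u)\le E(M+1)^{-1/2}\le C/\sqrt m.$$
Every $u\in\Gamma$ is a sum of at most $C(1+|u|)$ elements of $\mathcal U$, which proves (A.1).

Now fix $\alpha\in(0,1)$, and put $m'=m-\lceil\alpha m\rceil$ and $\bar\xi(s)=E\xi_m(s+\Phi_m-\Phi_{m'})$. Then
$$E[\xi_m(\Phi_m)H_m]=E\Big[\bar\xi(\Phi_{m'})\,m^{-1/2}\sum_{i\le m'}h(Z_i)\Big]+O(\sqrt\alpha)+o(1).$$
By (A.1), on the coset carrying $\Phi_{m'}$ the function $\bar\xi$ is within $C/\sqrt{\alpha m}$ of
$$s\mapsto\min\Big\{1,\ \inf_{s'}\big[\bar\xi(s')+C|s-s'|/\sqrt{\alpha m}\big]\Big\},$$
where $s'$ ranges over that coset. These are uniformly bounded and uniformly Lipschitz functions of $(\Phi_{m'}-E\Phi_{m'})/\sqrt m$. That vector and $m^{-1/2}\sum_{i\le m'}h(Z_i)$ converge jointly to independent centered Gaussian variables. By uniform integrability, the last expectation tends to zero. Let $\alpha\to0$. ∎

The second lemma handles adaptivity.

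**Lemma A.2.** *Fix $m$. There is a probability kernel $\mathsf K_Q(r,\cdot)$, measurable in $(Q,r)$, with the following properties.*

*(a) For fixed $Q$, it is a conditional law of the block $\mathbf Z$ given $\Phi_Q=r$.*

*(b) For each $Q_0$ and almost every $\mathbf Z$, the map $Q\mapsto\mathsf K_Q(\Phi_Q(\mathbf Z),\cdot)$ is continuous at $Q_0$ in total variation.*

*(c) Let $U,\mathbf Z^1,\dots,\mathbf Z^B$ be independent, and let each query be a function of $U$ and the earlier replies of all blocks. Given $U$ and the full replies $r_1,\dots,r_B$, the blocks are independent with laws $\mathsf K_Q(r_i,\cdot)$, where $Q$ is the realized tuple of queries.*

*Proof.* For a sign pattern $\pi=(\sigma_1,\dots,\sigma_m)$, put $A_\pi(\mathbf Z)=\sum_i\sigma_i\otimes\mathbf x_i$. Let $\lambda$ be the sum of the laws of the finitely many $A_\pi$. By disintegration, there are finite kernels $\nu_\pi$ such that $(A_\pi(\mathbf Z),\mathbf Z)$ has law $\lambda(dr)\nu_\pi(r,d\mathbf Z)$. They do not depend on $Q$. Let $\pi_Q(\mathbf Z)$ be the true pattern, and define
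$$\nu_Q(r,d\mathbf Z)=\sum_\pi1\{\pi_Q(\mathbf Z)=\pi\}\,\nu_\pi(r,d\mathbf Z).$$
Let $\mathsf K_Q$ be its normalization, set equal to $P_0^m$ where the mass is zero. Summing over $\pi$ shows that $(\Phi_Q,\mathbf Z)$ has law $\lambda(dr)\nu_Q(r,d\mathbf Z)$. This gives (a).

The set of blocks with an observation on a hyperplane of $Q_0$ is null. It is therefore $\nu_\pi(r,\cdot)$-null for every $\pi$ and $\lambda$-almost every $r$. Outside this set, $\pi_Q=\pi_{Q_0}$ for $Q$ near $Q_0$. Hence, for almost every block, the reply $r$ is constant near $Q_0$, the measure $\nu_{Q_0}(r,\cdot)$ has positive mass, and $\nu_Q(r,\cdot)\to\nu_{Q_0}(r,\cdot)$ in total variation by dominated convergence. This gives (b).

For (c), let $Q(U,\mathbf r)$ be the queries made when the replies are $\mathbf r=(r_1,\dots,r_B)$. Call $(\pi_1,\dots,\pi_B)$ consistent with the data if, with $r_i=A_{\pi_i}(\mathbf Z^i)$, we have $\pi_{Q(U,\mathbf r)}(\mathbf Z^i)=\pi_i$ for all $i$. By induction on the round, the realized tuple is the only consistent one. Sum over all tuples and disintegrate each block. The joint law of $U$, the replies, and the blocks is then
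$$P(dU)\prod_{i\le B}\lambda(dr_i)\,\nu_{Q(U,\mathbf r)}(r_i,d\mathbf Z^i).$$
This factorization gives (c). ∎

**Proof of Theorem 1(a).**

*Step 1: a dual formula.* Let $\overline{\mathcal H}$ be the closed space of mean-zero $h\in L^2(P_0)$ such that $E[h\psi\mid\mathbf x]=f\mathbf x_S^Tu(h)$ for some vector $u(h)$. Put $\dot\theta(h)=v_S^Tu(h)$. Among mean-zero functions, the orthogonal complement of $\overline{\mathcal H}$ is $\{a\psi:E[af\mathbf x_S]=0\}$. So the mean-zero functions $g$ with $E[gh]=\dot\theta(h)$ on $\overline{\mathcal H}$ are exactly the $a\psi$ with $a\in\mathcal A$.

Let $\mathcal I_Q=\Pi_Q+k^{-1}(1-\Pi_Q)$. The maximizer $h^*$ of $2\dot\theta(h)-\langle h,\mathcal I_Qh\rangle$ over $\overline{\mathcal H}$ satisfies $\langle\mathcal I_Qh^*,h\rangle=\dot\theta(h)$ for all $h\in\overline{\mathcal H}$. Hence $\mathcal I_Qh^*=a\psi$ for some $a\in\mathcal A$, and the maximum equals
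$$\langle a\psi,\mathcal I_Q^{-1}a\psi\rangle=\|a\psi\|^2+(k-1)\|(1-\Pi_Q)a\psi\|^2\ge V_{k,T}.\tag{A.2}$$

Let $\mathcal H$ consist of the elements of $\overline{\mathcal H}$ that are bounded and uniformly Lipschitz in $y$. Fix a nonzero Lipschitz function $\zeta\ge0$ supported in $[e_0/2,e_0]$. By C2, $E[\zeta(\varepsilon)\psi\mid\mathbf x]$ is bounded away from zero. Given $h\in\overline{\mathcal H}$, approximate it by a bounded Lipschitz $h'$, add
$$\zeta(\varepsilon)\,E[(h-h')\psi\mid\mathbf x]\big/E[\zeta(\varepsilon)\psi\mid\mathbf x],$$
and subtract the mean. This shows that $\mathcal H$ is dense in $\overline{\mathcal H}$.

*Step 2: one finite-dimensional space for all queries.* For blocks of size $m$, put
$$I_Q^m(h)=\|h\|^2-(1-k^{-1})\,m^{-1}E\operatorname{Var}\Big(\sum_{i\le m}h(Z_i)\,\Big|\,\Phi_Q\Big).$$
This is continuous in $Q$ by Lemma A.2(b), and it tends to $\langle h,\mathcal I_Qh\rangle$ by Lemma A.1. It does not increase when $m$ is replaced by a multiple, since revealing the replies of sub-blocks can only reduce the expected conditional variance.

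Fix $\epsilon\in(0,V_{k,T})$. By (A.2), each $Q_0$ has a neighborhood, an $h\in\mathcal H$, and an $m$ such that $2\dot\theta(h)-I_Q^m(h)>V_{k,T}-\epsilon$ on that neighborhood. Take a finite subcover of $\mathcal Q$ and a common multiple $m$ of the block sizes. Let $\mathbf h=(h_1,\dots,h_M)^T$ be an orthonormal basis of the span of the selected functions. Let $\mathbf I_Q$ be the matrix of $I_Q^m$ in this basis, and put $\mathbf d=(\dot\theta(h_i))_{i\le M}$. Then
$$\mathbf I_Q\succeq k^{-1}\mathbf I,\qquad\mathbf d^T\mathbf I_Q^{-1}\mathbf d>V_{k,T}-\epsilon\qquad\text{for all }Q\in\mathcal Q.\tag{A.3}$$

*Step 3: local alternatives.* For $\eta\in\mathbb R^M$, put $h_\eta=\eta^T\mathbf h/\sqrt N$ and $t_\eta=\mathbf x_S^Tu(h_\eta)$. By C2, uniformly in $\mathbf x$,
$$E[(1+h_\eta)\psi_\tau(\varepsilon-t_\eta)\mid\mathbf x]=-ft_\eta+ft_\eta+O(|\eta|^2/N).$$
We can therefore choose $c_\eta(\mathbf x)=O(|\eta|^2/N)$ so that the weight $1+h_\eta+c_\eta(\mathbf x)\zeta(\varepsilon)$ makes this conditional expectation exactly zero. Normalizing this weight gives a law $P_\eta$ with
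$$v^T\beta(P_\eta)=\theta_0+\mathbf d^T\eta/\sqrt N.$$
The construction works when $|\eta|/\sqrt N$ is below a small constant. Otherwise set $P_\eta=P_0$.

For $\eta$ in any fixed ball, the laws $P_\eta$ lie in $\mathcal B_n(R)$ for some $R$ and all large $n$. Put $\Delta=N^{-1/2}\sum_{i\le N}\mathbf h(Z_i)$. A Taylor expansion shows that, for fixed $\eta$, the likelihood ratio of the full sample satisfies
$$L_\eta-\exp(\eta^T\Delta-|\eta|^2/2)\to0\tag{A.4}$$
in $P_0$-probability. Both terms have bounded second moments, so the convergence also holds in $L^1$.

*Step 4: the likelihood of the transcript.* Split each worker's sample into blocks of size $m$. Give the master the reply of every block and the leftover observations. This can only help it. Let $\mathcal F$ be its resulting information, let $Q$ be the realized queries, and put $\mu=E_0[\Delta\mid\mathcal F]$. Note that $E_0|\mu|^2\le M$.

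By Lemma A.2(c), given $\mathcal F$, the vector $\Delta-\mu$ is a sum of independent centered terms of size $O(N^{-1/2})$. Its conditional covariance is $N^{-1}\sum_iC_Q(\mathbf Z^i)$. Here $C_Q(\mathbf Z)$ is the covariance of the block sum of $\mathbf h$ under $\mathsf K_Q(\Phi_Q(\mathbf Z),\cdot)$.

We use the uniform law of large numbers [18, Lemma 2.4]: averages of i.i.d. dominated functions that are almost surely continuous at each point of a compact parameter set converge uniformly in probability. By Lemma A.2(b), it applies to $C_Q$. The conditional covariance is therefore $\mathbf I-\mathbf I_Q+o_p(1)$, even though $Q$ is random. Expanding the conditional moment generating function and using (A.4), we obtain
$$E_0[L_\eta\mid\mathcal F]-\tilde L_\eta\to0\ \text{ in probability},\qquad\tilde L_\eta=\exp\big(\eta^T\mu-\tfrac12\eta^T\mathbf I_Q\eta\big).$$

On the event $A=\{|\mu|\le\rho\}$, (A.3) gives $\tilde L_\eta\le e^{k\rho^2/2}$. Let $\varpi=\mathcal N(0,\varsigma\mathbf I)$. Uniform integrability and dominated convergence yield
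$$\int E_0\Big[1_A\,\big|E_0[L_\eta\mid\mathcal F]-\tilde L_\eta\big|\Big]\varpi(d\eta)\to0.\tag{A.5}$$

*Step 5: the Bayes risk.* We finish with the Gaussian prior argument of Hájek and Le Cam. The measure $\tilde L_\eta\,\varpi(d\eta)$ is a multiple of a Gaussian law with covariance $(\mathbf I_Q+\varsigma^{-1}\mathbf I)^{-1}$. By (A.3), the variance of $\mathbf d^T\eta$ under this law is at least
$$s^2=(V_{k,T}-\epsilon)/(1+k/\varsigma).$$
Let $\ell(t)=\min\{t^2,R_0\}$ and $X\sim\mathcal N(0,1)$. Shifting a centered normal variable cannot decrease the expectation of $\ell$. Applying (A.5) twice gives
$$\int E_\eta\,\ell\big(\sqrt N(\hat\theta-\theta_0)-\mathbf d^T\eta\big)\varpi(d\eta)\ge E\ell(sX)\int P_\eta(A)\,\varpi(d\eta)-o(1).$$

We have $P_\eta(A^c)\le(E_0L_\eta^2)^{1/2}\sqrt M/\rho$. Hence the lower limit of the last integral tends to one as $\rho\to\infty$. Since $\ell$ is bounded, restricting $\varpi$ to a large ball changes the left side arbitrarily little. Thus $\mathcal R\ge E\ell(sX)$. Let $R_0,\varsigma\to\infty$ and $\epsilon\to0$. ∎

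**Lemma A.3.** *Assume C1 and C2. For either version of Algorithm 1 and every sequence $P_n\in\mathcal B_n(R)$,*
$$\sqrt N\big(\hat\theta-v^T\beta(P_n)\big)\xrightarrow d\mathcal N\big(0,\inf_lW_l\big).$$

*Proof.* The pilots contain $o(N)$ observations, so their laws under $P_n$ and $P_0$ differ by $o(1)$ in total variation. We may therefore analyze them under $P_0$.

Quantile regression converges at the square-root rate under C1 and C2 [19, Theorem 4.1]. Hence $\check\beta-\beta_0=O_p(n^{-0.45})$, and $\hat S=S$ with probability tending to one. Given the first pilot, the kernel averages in step 3 have bias and standard deviation $O_p(n^{-0.3}\log n)$. By Chebyshev's inequality and a union bound over the at most $\log n$ candidates,
$$\max_l\sup_{\mathbf x}|\hat a_l-a_l|=O_p(n^{-0.29}),\qquad\max_l|\hat W_l-W_l|=o_p(1).$$
The second statement also uses that $\psi_\tau(y-\mathbf x^T\check\beta)\ne\psi$ with conditional probability $O_p(n^{-0.45})$. Every fixed candidate is eventually eligible, so $W_{\hat l}\to\inf_lW_l$ in probability. This limit is at least $V_{\rm eff}>0$.

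Put $\beta_n=\beta(P_n)$. The conditional distribution functions under $P_n$ and $P_0$ differ uniformly by $O(N^{-1/2})$, so C2 gives $\beta_n-\beta_0=O(N^{-1/2})$. Condition on the pilots. Since $E_{P_n}[\psi_\tau(y-\mathbf x^T\beta_n)\mid\mathbf x]=0$, condition C2 and the bound on $dP_n/dP_0$ give
$$\begin{aligned}E_{P_n}\big[\hat a_{\hat l}\,\psi_\tau(y-\mathbf x^T\check\beta)\big]&=-E_0[\hat a_{\hat l}f\mathbf x_S^T]\,(\check\beta-\beta_n)_S+O_p(n^{-0.9}\log n)\\&=-v^T(\check\beta-\beta_n)+O_p(n^{-0.74}).\end{aligned}$$
The conditional mean of $\hat\theta$ is therefore $v^T\beta_n+o_p(N^{-1/2})$. The rest is a sum of independent centered terms of size $O_p(n^{-1}\log n)$, with total variance $(W_{\hat l}+o_p(1))/N$. Lindeberg's theorem completes the proof. ∎

**Proof of Theorem 1(b).** Rational polynomials are dense in the space of square-integrable functions of $\mathbf x$, so the $a_l$ are dense in $\mathcal A$. Each element of $\mathcal G_Q$ is an $L^2$ limit of functions with $T$ rational query points and rational coefficients. By (6), $\inf_lW_l=V_{k,T}$ in the broadcast version. Now apply Lemma A.3. Since the convergence holds along every sequence $P_n$, we also get $\mathcal R=V_{k,T}$. ∎

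The next lemma is the source of the threshold. It says that a nonlinear instrument cannot be imitated by $T$ subgradients to better than order $1/T$.

**Lemma A.4.** *Under C1 and C2, there is a constant $C$ such that, for all $a\in L^2$ and $T\ge1$,*
$$\inf_{\gamma\in\mathbb R^p}E|a-\gamma^T\mathbf x|\le CT\,\delta_T(a).$$

*Proof.* Use the coordinates $(\mathbf z,e)$ with $e=\varepsilon/e_0$. On the box $[0,1]^d\times[-1,1]$ the density of $P_0$ is bounded above and below. We may therefore use Lebesgue norms $\|\cdot\|_1$ and $\|\cdot\|_2$ on this box and on $[0,1]^d$. Take $G\in\mathcal G_Q$ with finite query points, and put $\delta=\|G-a\psi\|_2$.

*Step 1: reduction to a piecewise affine function.* By Fubini's theorem, there are levels $e_+\in(1/2,1)$ and $e_-\in(-1,-1/2)$ such that $a_\pm(\mathbf z)=G(\mathbf z,e_\pm)$ satisfy
$$\|a_+-\tau a\|_2^2\le2\delta^2,\qquad\|a_--(\tau-1)a\|_2^2\le2\delta^2.$$
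Put $\tilde a=a_+-a_-$ and $H=G-a_+1\{e>0\}-a_-1\{e\le0\}$. Then $\|\tilde a-a\|_2\le3\delta$ and $\|H\|_2\le3\delta$.

Call the following vectors *nodes*, merging any repetitions: the vectors $(q_t-\beta_0)/e_0$, the vector $\mathbf 0$, and $\pm(1,0,\dots,0)^T$. A node $\mathbf b$ corresponds to the hyperplane $e=\mathbf x^T\mathbf b$. For fixed $\mathbf z$, the function $e\mapsto H(\mathbf z,e)$ is a step function. At the node $\mathbf b$ it jumps by $\mathbf c_{\mathbf b}^T\mathbf x$, for a vector $\mathbf c_{\mathbf b}$ that does not depend on $\mathbf z$. At the node $\mathbf 0$ it has the additional jump $-\tilde a(\mathbf z)$.

*Step 2: summation by parts.* Let $\chi(\mathbf b)=(1-|\mathbf b|_1)_+$ and $\gamma=\sum_{\mathbf b}\chi(\mathbf b)\mathbf c_{\mathbf b}$. The sum of the jumps weighted by $\chi$ is $\gamma^T\mathbf x-\tilde a$. Nodes with $\chi>0$ satisfy $|\mathbf x^T\mathbf b|<1$, and $\chi$ vanishes at the two nodes that give $e=\pm1$.

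For almost every $\mathbf z$, the hyperplanes cut $[-1,1]$ into gaps, each lying between two consecutive nodes $\mathbf b,\mathbf b'$. Summation by parts gives
$$|\tilde a-\gamma^T\mathbf x|\le\sum_{\rm gaps}|H|\,|\chi(\mathbf b)-\chi(\mathbf b')|\le\sum_{\rm gaps}|H|\min\{1,|\mathbf b-\mathbf b'|_1\}.$$
Let $w=|\mathbf x^T(\mathbf b-\mathbf b')|$ be the width of a gap, and let $b_j$ be the coefficient of $z_j$ in $\mathbf x^T\mathbf b$. Then $|\mathbf b-\mathbf b'|_1\le w+2\sum_{j\le d}|b_j-b_j'|$. Integrating over $\mathbf z$,
$$\|\tilde a-\gamma^T\mathbf x\|_1\le\|H\|_1+2\sum_{j\le d}\int\sum_{\rm gaps}|H|\min\{1,|b_j-b_j'|\}\,d\mathbf z.\tag{A.6}$$

*Step 3: counting planar cells.* Fix $j$ and all coordinates of $\mathbf z$ other than $s=z_j$. In the rectangle $[0,1]\times[-1,1]$, the nodes give at most $T+3$ lines. Add vertical lines at the at most $2T$ breakpoints of $a_+$ and $a_-$. The rectangle is now cut into $O(T^2)$ convex polygons, and $H$ is affine on each.

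Let $\Omega$ be one such polygon, with projection $I$ on the $s$-axis. Its vertical sections are gaps. Their width $w(s)$ is concave and nonnegative, and $|w'(s)|=|b_j-b_j'|$ almost everywhere. Concavity gives $\int_I|w'|\le2\max w$ and $|\Omega|\ge|I|\max w/2$. Hence
$$\int_I\min\{1,|w'|\}\,ds\le\min\{|I|,2\max w\}\le2|\Omega|^{1/2}.$$

Next, shrink $\Omega$ by the factor $1/4$ toward a point where the affine function $|H|$ is largest. On the shrunken polygon, $|H|\ge\frac12\sup_\Omega|H|$. Therefore
$$\sup_\Omega|H|\le8|\Omega|^{-1/2}\|H\|_{L^2(\Omega)}.$$
So $\Omega$ contributes at most $16\|H\|_{L^2(\Omega)}$ to the integral over $s$ in (A.6). By the Cauchy–Schwarz inequality, all the polygons together contribute at most $CT$ times the $L^2$ norm of $H$ on the rectangle.

Integrating over the other coordinates bounds (A.6) by $CT\|H\|_2\le3CT\delta$. Combine this with $\|\tilde a-a\|_2\le3\delta$, and take the infimum over $Q$ and $G$. ∎

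The last lemma shows that the order $1/T$ is attained on a dense set of instruments. Let $\mathcal D$ be the span of the linear functions and the functions $\log(\mathbf w^T\mathbf x)$, where $\mathbf w^T\mathbf x>0$ on $[0,1]^d$.

**Lemma A.5.** *Assume C1–C3. Then $\mathcal D\cap\mathcal A$ is dense in $\mathcal A$. For each $a\in\mathcal D$ there is a constant $C_a$ with the following property. For all large $T$, there are functions $G^u\in\mathcal G_{Q(u)}$, $u\in(0,1)$, where $Q(u)$ has at most $T$ points and contains $\beta_0$, such that*
$$\int_0^1G^u\,du=a\psi\quad\text{a.s.},\qquad\sup_u\|G^u-a\psi\|\le C_a/T.$$

*Proof.* The derivatives of $\log(\mathbf w^T\mathbf x)$ in $\mathbf w$ at $(1,0,\dots,0)^T$ include nonzero multiples of all monomials in $\mathbf z$. They lie in the uniform closure of $\mathcal D$, so $\mathcal D$ is dense in $L^2$. The linear correction in (7) then gives density in $\mathcal A$.

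We use a quantizer based on systematic sampling. For an integer $M$, put $\vartheta_i=-\pi/2+\pi(i-u)/M$, $i\le M$, and
$$\varphi_u(Y)=\frac\pi M\sum_{i\le M}\sec^2\vartheta_i\,\big(1\{\tan\vartheta_i<Y\}-1\{\vartheta_i<0\}\big).$$
This is a step function of $Y$ with $M$ jumps. It is also a shifted Riemann sum for $Y=\int_0^{\arctan Y}\sec^2\vartheta\,d\vartheta$, whose integrand is monotone and at most $1+Y^2$. Hence
$$\int_0^1\varphi_u(Y)\,du=Y,\qquad|\varphi_u(Y)-Y|\le\pi(1+Y^2)/M.\tag{A.7}$$

For $s=\mathbf w^T\mathbf x$, we have the identity
$$\psi\log s=\psi\log|\varepsilon|-\psi\log|\varepsilon/s|.$$
Apply $\varphi_u$ to each logarithm on the right. The first term becomes a step function of $\varepsilon$, and the second a step function of $\varepsilon/s$. Each has $2M$ jumps besides the one at zero. Every such step comes from the intercept coordinate of one subgradient, because
$$1\{\varepsilon/s\le t\}=\tau-\psi_\tau\big(y-\mathbf x^T(\beta_0+t\mathbf w)\big).$$
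The first term is the case $\mathbf w=(1,0,\dots,0)^T$.

By C2 and C3, both logarithms have finite fourth moments. So (A.7) bounds the $L^2$ error by $C/M$, uniformly in $u$. The linear part of $a$ is represented exactly by the query $\beta_0$. Since $a$ contains finitely many logarithms, we may take $M$ proportional to $T$. ∎

**Proof of Theorem 2.**

*Upper bound in (8).* Let $r=a_{\rm lin}-f\mathbf x_S^T(J^T\Sigma_0^{-1}J)^{-1}v_S$. This function is bounded, and $E[r\mathbf x]=0$. For $a\in\mathcal A$ we have $E[f\mathbf x_S(a-a_{\rm lin})]=0$. Hence, for every $\gamma$,
$$E[a_{\rm lin}(a-a_{\rm lin})]=E[r(a-a_{\rm lin})]=E[r(a-\gamma^T\mathbf x)].$$
By Lemma A.4, it follows that $\|a\psi\|^2\ge V_{\rm lin}-CT\delta_T(a)$. Therefore
$$V_{k,T}\ge V_{\rm lin}+\inf_{\delta\ge0}\big\{(k-1)\delta^2-CT\delta\big\}=V_{\rm lin}-\frac{C^2T^2}{4(k-1)}.$$
Together with $V_{k,T}\ge V_{\rm eff}$, this gives the upper bound.

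*Lower bound in (8).* By Lemma A.5, there is an $a^\circ\in\mathcal D\cap\mathcal A$ with $\kappa:=V_{\rm lin}-\|a^\circ\psi\|^2>0$. For every $T\ge1$, some $Q$ containing $\beta_0$ approximates $a^\circ\psi$ to within $C/T$. For the finitely many small $T$, use $G=0$ and enlarge $C$.

For $\lambda\in[0,1]$, the instrument $a=(1-\lambda)a_{\rm lin}+\lambda a^\circ$ belongs to $\mathcal A$. Since $a_{\rm lin}\psi\in\mathcal G_Q$, it has $\delta_T(a)\le C\lambda/T$. By convexity,
$$V_{k,T}\le V_{\rm lin}-\lambda\kappa+C^2k\lambda^2/T^2.$$
The choice $\lambda=\min\{1,\kappa T^2/(2C^2k)\}$ gives a gain of at least $\lambda\kappa/2$.

*Proof of (9).* For $a\in\mathcal A$, we have $\|a\psi\|^2=V_{\rm eff}+\tau(1-\tau)\|a-a_{\rm eff}\|^2$. Since $a_{\rm eff}$ is not linear, $\rho=\inf_\gamma E|a_{\rm eff}-\gamma^T\mathbf x|$ is positive. Lemma A.4 gives
$$\rho\le\|a-a_{\rm eff}\|+CT\delta_T(a).$$
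One of the two terms is at least $\rho/2$, which proves (9).

*The limits.* The statement about $V_{\rm lin}$ follows from (8). The necessity of $T^2/k\to\infty$ for convergence to $V_{\rm eff}$ follows from (9). Conversely, suppose $T^2/k\to\infty$. Lemma A.5 then gives $\limsup V_{k,T}\le\|a\psi\|^2$ for every $a\in\mathcal D\cap\mathcal A$. By density, the infimum of the right side is $V_{\rm eff}$. ∎

**Proof of Theorem 3.** Choose $a\in\mathcal D\cap\mathcal A$ with $\|a\psi\|^2\le V_{\rm eff}+\epsilon/2$, and put $g=a\psi$. Let $u_2,\dots,u_k$ be independent uniform variables. Take $G_j=G^{u_j}$ from Lemma A.5, and put $e_j=g-G_j$. Then (5) reads
$$W=\frac1k\Big\{\operatorname{Var}\Big(g+\sum_{j\ge2}e_j\Big)+\sum_{j\ge2}\operatorname{Var}(g-e_j)\Big\}.$$
As functions of the $u_j$, the $e_j$ are independent and centered. All cross terms therefore vanish on averaging, and
$$E_uW=\|g\|^2+\frac{2(k-1)}kE_u\operatorname{Var}(e_2)\le V_{\rm eff}+\frac\epsilon2+\frac{2C_a^2}{T^2}.$$
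Choose $T_0$ large enough for Lemma A.5 to apply and for the last term to be at most $\epsilon/2$. This choice does not involve $k$.

For $T\ge T_0$, some realization of the $u_j$ has $W\le V_{\rm eff}+\epsilon$. Since (5) is $L^2$-continuous in $g$ and the $G_j$, rational approximation gives $\inf_lW_l\le V_{\rm eff}+\epsilon$. Lemma A.3 completes the proof. ∎
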